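\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\tilde N}
\newcommand{\X}{\mathsf X}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bL}{\mathbf L}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\osc}{osc}

\title{A short proof of the central limit theorem for\\ particle-based, online estimation of tangent filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the central limit theorem of Olsson and Westerborn Alenl\"ov for their linear-cost estimator of filter derivatives in hidden Markov models. A particle and its smoothing statistic are treated as one object, and rejection sampling shows that finitely many such pairs are asymptotically independent. The theorem then follows from one Taylor expansion, and the asymptotic variance from the law of total variance. The proof covers every precision parameter, and also unbounded scores whenever that variance is finite. The same framework yields the accompanying concentration inequality and time-uniform variance bound.
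\end{abstract}

\section{Introduction}

A \emph{state-space model} describes a Markov chain $\{X_t\}$ that is seen only through noisy observations $\{Y_t\}$. To fit a parameter $\theta$ of such a model while data arrive, one needs the derivative in $\theta$ of the \emph{predictor}, the law of $X_t$ given $Y_{0:t-1}=(Y_0,\dots,Y_{t-1})$. This derivative, the \emph{tangent filter}, can rarely be computed exactly.

Olsson and Westerborn Alenl\"ov \cite{OWA} estimate it with $N$ particles. Each particle carries a statistic, which is updated by averaging over $\K$ random draws from the preceding generation. Their main result is a central limit theorem (CLT), with an explicit variance, as $N\to\infty$ with $\K$ fixed. Since $\K$ is fixed, the statistics remain random in the limit, and this is the source of the difficulty.

\subsection{Previous work}

Del Moral, Doucet and Singh \cite{DDS10,DDS15} analysed the estimator in which the average is taken over the whole preceding generation, at cost $O(N^2)$. They proved a CLT and a time-uniform bound on its variance. The sampled update is the \emph{particle-based, rapid incremental smoother} (PaRIS) of Olsson and Westerborn \cite{OW}, which owes its speed to the accept--reject method of \cite{DGMO}.

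The CLT of \cite{OWA} is deduced from two results obtained by inspecting the proofs in \cite{OW}, and most of the work lies in those proofs. They first establish a concentration inequality by induction. A second induction, with a dominated convergence lemma for the random backward kernels, finds the limits of the empirical second moments of the statistics. A third verifies the hypotheses of a CLT for triangular arrays \cite{DM} and assembles the variance. This approach has been extended to pseudo-marginal \cite{GLO} and adaptive \cite{MOA} smoothers. We know of no shorter proof in the literature.

\subsection{Our contribution}

We identify the whole limit law $\mu_t$ of a particle together with its statistic, which is easier than finding the limits of second moments. When a new pair is generated by rejection sampling, it inspects only finitely many old pairs, and for large $N$ these are distinct. This gives a law of large numbers for every bounded measurable function of a pair (Lemma~\ref{lem:lln}).

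The CLT then follows as for an ordinary particle filter, with variance $\sum_{s\le t}\mu_s(F_s^2)$ for explicit functions $F_s$. Conditioning on the position of the particle splits this sum into the two parts found in \cite{OWA}. The proof needs no concentration inequality, no convergence of random backward kernels, no recursion for empirical second moments, and no limit theorem for particle systems or triangular arrays.

Several ingredients are borrowed. The one-step identity \eqref{eq:step} is from \cite{OW} and the decomposition \eqref{eq:dec} from \cite{OWA}. Particles and statistics are also treated as a joint state in \cite{CMO}. The mean-field formulation, the induction on characteristic functions and the weighting in \eqref{eq:convex} are standard \cite{Chopin,DelMoral}. Proving asymptotic independence from the absence of collisions among ancestors, and deducing a law of large numbers from it, are classical ideas in propagation of chaos \cite{GM,Sznitman}. A related resampling scheme for branching recursions is studied in \cite{OC}. What we add is the use of $\mu_t$, reached through rejection sampling, in place of the second-moment analysis, together with a convexity argument for unbounded scores.

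\subsection{Outline}

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:main} defines the estimator and states the results, and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{sec:proofs}. For bounded scores, the case covered by the proof in \cite{OWA}, the entire proof of the CLT consists of Sections~\ref{sec:pairs} and~\ref{sec:clt}.

\section{Preliminaries}\label{sec:prelim}

\subsection{State-space models}

All functions are measurable. We write $\lambda f=\int f\,\dd\lambda$, $\|f\|=\sup|f|$ and $\osc f=\sup f-\inf f$, and $\Rightarrow$ denotes convergence in distribution.

The hidden chain lives on a measurable space $\X$. It has initial law $\chi$, which does not depend on $\theta$, and kernel $\bQ(x,\dd x')=q(x,x')\,\dd x'$, where $\dd x'$ is a $\sigma$-finite measure. The observations are fixed, and $g_t(x)$ is the likelihood of the $t$th one when $X_t=x$. We fix an arbitrary $\theta$ and omit it from the notation. Put
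\[
\bL_t(x,\dd x')=g_t(x)\bQ(x,\dd x'),\qquad \bL_{s,t}=\bL_s\cdots\bL_{t-1},\qquad \bL_{t,t}=\mathrm{id}.
\]
The predictors are $\pi_0=\chi$ and $\pi_{t+1}=\pi_t\bL_t/\pi_tg_t$. The \emph{backward kernel} $\bB_t(x',\dd x)$ is the probability measure proportional to $\pi_t(\dd x)g_t(x)q(x,x')$. On the $\pi_{t+1}$-null set where this has no mass, let $\bB_t(x',\cdot)=\pi_t$. Thus
\begin{equation}\label{eq:bayes}
\pi_t(\dd x)\,\bL_t(x,\dd x')=(\pi_tg_t)\,\pi_{t+1}(\dd x')\,\bB_t(x',\dd x).
\end{equation}
When applied to a function of $(x,x')$, the kernel $\bL_t$ integrates out $x'$ and $\bB_t$ integrates out $x$.

\subsection{Tangent filters}

Let $\partial$ denote the derivative in $\theta$ along a fixed direction. Statements about the full gradient follow by linearity and the Cram\'er--Wold device. The complete-data score and its terms are
\[
h_t(x_{0:t})=\sum_{s=0}^{t-1}\tilde h_s(x_s,x_{s+1}),\qquad
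\tilde h_s(x,x')=\partial\log g_s(x)+\partial\log q(x,x').
\]
So that their conditional means exist, the terms are taken to be integrable: $\pi_s\bL_s|\tilde h_s|<\infty$. Their particular form plays no part in the proofs.

Let $T_t(x_t)$ be the mean of $h_t$ when $x_{t-1},\dots,x_0$ are drawn successively from $\bB_{t-1},\dots,\bB_0$. Then $T_0=0$ and $T_{t+1}=\bB_t(T_t+\tilde h_t)$. The residuals
\[
d_t(x,x')=T_t(x)+\tilde h_t(x,x')-T_{t+1}(x')
\]
therefore satisfy $\bB_td_t=0$. For bounded $f$, the tangent filter is
\[
\eta_tf=\pi_t\{(T_t-\pi_tT_t)f\}.
\]
This is the expression obtained by differentiating $\pi_tf$ under the integral sign \cite[Section~2]{DDS15}, and we take it as the definition.

\section{Tangent filter estimation: main results}\label{sec:main}

\subsection{The PaRIS-based estimator}

Fix an integer $\K\ge1$, the \emph{precision parameter}. The algorithm of \cite{OWA} starts from independent $\xi_0^1,\dots,\xi_0^N\sim\chi$ and $\tau_0^i=0$. Given generation $t$, it performs the following steps independently for $i=1,\dots,N$.
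\begin{enumerate}
\item Draw an index $I$ with probabilities proportional to $\{g_t(\xi_t^\ell)\}_{\ell=1}^N$, and then $\xi_{t+1}^i\sim\bQ(\xi_t^I,\cdot)$.
\item Draw $J_1,\dots,J_{\K}$ independently with probabilities proportional to $\{g_t(\xi_t^\ell)q(\xi_t^\ell,\xi_{t+1}^i)\}_{\ell=1}^N$, and set
\[
\tau_{t+1}^i=\frac1{\K}\sum_{j=1}^{\K}\bigl\{\tau_t^{J_j}+\tilde h_t(\xi_t^{J_j},\xi_{t+1}^i)\bigr\}.
\]
\end{enumerate}
The estimator of $\eta_tf$ is the empirical covariance
\[
\eta_t^Nf=\frac1N\sum_{i=1}^N\Bigl(\tau_t^i-\frac1N\sum_{\ell=1}^N\tau_t^\ell\Bigr)f(\xi_t^i).
\]

\subsection{Theoretical results}

The assumptions and results below are those of \cite[Section~3.2]{OWA}, subject to Remark~\ref{rem:statement}. The main one is Theorem~\ref{thm:clt}.

\begin{assumption}\label{ass:basic}
Each $g_t$ is positive and bounded, and $q$ is bounded.
\end{assumption}

\subsubsection{Convergence}

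\begin{theorem}\label{thm:hoeffding}
Suppose that Assumption~\ref{ass:basic} holds and that each $\tilde h_s$ is bounded. For every $t\ge0$, $\K\ge1$ and bounded $f$ there are $c_t,\tilde c_t>0$ such that
\[
\PP(|\eta_t^Nf-\eta_tf|\ge\varepsilon)\le c_t\exp(-\tilde c_tN\varepsilon^2)\qquad(N\ge1,\ \varepsilon>0).
\]
\end{theorem}

\begin{corollary}\label{cor:as}
Under the same hypotheses, $\eta_t^Nf\to\eta_tf$ almost surely.
\end{corollary}

To state the CLT, define for $s\le t$ and functions $\varphi$ on $\X^{t+1}$
\[
\bD_{s,t}\varphi(x_s)=\int\varphi(x_{0:t})\prod_{r=0}^{s-1}\bB_r(x_{r+1},\dd x_r)\prod_{r=s}^{t-1}\bL_r(x_r,\dd x_{r+1}).
\]
Given $t$ and a bounded $f$, put
\[
\bar f=f-\pi_tf,\qquad a_s=\bL_{s,t}\bar f,\qquad m_s=\bD_{s,t}\{(h_t-\pi_tT_t)\bar f-\eta_tf\},
\]
and
\begin{align}
\sigma_t^2(f)&=\tilde\sigma_t^2(f)+\sum_{s=0}^{t-1}\sum_{\ell=0}^s\K^{\ell-(s+1)}\varsigma_{s,\ell,t}(f),\label{eq:var}\\
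\tilde\sigma_t^2(f)&=\sum_{s=0}^t\frac{\pi_s(m_s^2)}{(\pi_s\bL_{s,t}1)^2},\label{eq:varRB}\\
\varsigma_{s,\ell,t}(f)&=\frac{\pi_{\ell+1}\{\bB_\ell(d_\ell^2)\,\bL_{\ell+1,s+1}(a_{s+1}^2)\}}
{(\pi_{\ell+1}\bL_{\ell+1,s+1}1)(\pi_{s+1}\bL_{s+1,t}1)^2}.\notag
\end{align}

\begin{theorem}\label{thm:clt}
Suppose that Assumption~\ref{ass:basic} holds, and let $t\ge0$, $\K\ge1$ and $f$ be bounded. Whenever $\sigma_t^2(f)$ is finite, and in particular when each $\tilde h_s$ is bounded,
\[
\sqrt N(\eta_t^Nf-\eta_tf)\Rightarrow\mathcal N(0,\sigma_t^2(f))\qquad(N\to\infty).
\]
\end{theorem}

\begin{remark}\label{rem:statement}
The statements in \cite{OWA} leave the conditions on the score implicit, and the propositions used to prove them assume that it is bounded. Also, the arXiv version of \cite{OWA} has two slips in $\tilde\sigma_t^2$, which is meant to be the variance in \cite[Theorem~3.2]{DDS15}. Formula \eqref{eq:varRB} agrees with the latter.

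First, $\bD_{s,t}$ is printed with an extra factor $g_t(x_t)$, although $\eta_t^N$ and $\eta_t$ do not involve $g_t$. Second, the term $s=0$ of \eqref{eq:varRB} is omitted. (That a term is missing from the variance in \cite{OW} was noted in \cite{GLO}.) To see that it is needed, take $\X=\{-1,1\}$, $\chi$ uniform, $g_s\equiv1$, $q(x,x')=(1+\theta xx')/2$ at $\theta=0$, and $f(x)=x$. Up to $O_{\PP}(1/N)$, the estimator $\eta_1^Nf$ is the mean of $N\K$ uniform draws from $\xi_0^1,\dots,\xi_0^N$. Its asymptotic variance is $1+1/\K$, and the $1$ is the term $s=0$.
\end{remark}

\subsubsection{Stochastic stability}

\begin{assumption}\label{ass:mix}
There are $\rho>1$ and $0<\underline\delta<\bar\delta<\infty$ such that $\rho^{-1}\le q\le\rho$ and $\underline\delta\le g_t\le\bar\delta$ for all $t$ and $\theta$.
\end{assumption}

\begin{assumption}\label{ass:osc}
There is $H<\infty$ such that $\osc\tilde h_t\le H$ for all $t$ and $\theta$.
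\end{assumption}

\begin{theorem}\label{thm:stab}
Suppose that Assumptions~\ref{ass:mix} and~\ref{ass:osc} hold, and put $\varrho=1-\rho^{-2}$. There are $c$ and $\tilde c$, depending only on $\rho$, $\bar\delta/\underline\delta$ and $H$, such that for all $t\ge0$, $\K\ge2$ and bounded $f$,
\[
\tilde\sigma_t^2(f)\le c\|f\|^2,\qquad
\sigma_t^2(f)\le\|f\|^2\Bigl(c+\frac{\tilde c}{(\K-1)(1-\varrho^2)}\Bigr).
\]
\end{theorem}

\section{Conclusion}\label{sec:concl}

The accept--reject step that makes the PaRIS fast also makes it easy to analyse, because it shows that a particle and its statistic have a joint limit law. Under that law, the conditional mean of the statistic produces the variance of the $O(N^2)$ estimator, and its conditional variance produces the extra cost of sampling. The conditional variance obeys a linear recursion with factor $1/\K$, which explains why two backward draws suffice for stability. Like the theorems of \cite{OWA}, these results concern a fixed parameter and do not address the convergence of recursive maximum likelihood.

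\appendix
\section{Proofs}\label{sec:proofs}

Multiplying $g_t$ by a positive constant changes neither the algorithm nor $\eta_t$, $\tilde\sigma_t^2$ or $\sigma_t^2$. We therefore normalise so that $\pi_tg_t=1$ for all $t$. Then every denominator in the variance formula equals one, and iterating \eqref{eq:bayes} gives, for bounded or for nonnegative $\varphi$ and $\psi$,
\begin{equation}\label{eq:dual}
\pi_s(\psi\,\bL_{s,r}\varphi)=\pi_r(\varphi\,\bB_{r-1}\cdots\bB_s\psi)\qquad(s\le r).
\end{equation}
Except in Section~\ref{sec:unbounded}, each $\tilde h_s$ is bounded.

\subsection{The limit law of a particle and its statistic}\label{sec:pairs}

For a probability measure $\lambda$ on $\X\times\mathbb R$, let $\Phi_t(\lambda)$ be the law of the pair $(x',\tau')$ generated as follows.
\begin{itemize}
\item[(a)] Draw $(x,\tau)$ from $\lambda$ reweighted by $g_t$, and then $x'\sim\bQ(x,\cdot)$.
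\item[(b)] Given $x'$, draw $(x_j,\tau_j)$, $1\le j\le\K$, independently from $\lambda$ reweighted by $g_t\,q(\cdot,x')$. Set $\tau'=\K^{-1}\sum_j\{\tau_j+\tilde h_t(x_j,x')\}$.
\end{itemize}
The density of $x'$ is $\lambda(g_t\,q(\cdot,x'))/\lambda g_t$, so the weight in (b) has positive integral almost surely. Write $z_t^i=(\xi_t^i,\tau_t^i)$ and define
\[
\mu_t^N=\frac1N\sum_{i=1}^N\delta_{z_t^i},\qquad
\nu_{t+1}^N=\Phi_t(\mu_t^N),\qquad
\mu_{t+1}=\Phi_t(\mu_t),\qquad
\nu_0^N=\mu_0=\chi\otimes\delta_0.
\]
The algorithm says exactly that, given the earlier generations, $z_t^1,\dots,z_t^N$ are i.i.d.\ with law $\nu_t^N$. In particular they are exchangeable.

\begin{lemma}\label{lem:lln}
For every bounded $G$ on $\X\times\mathbb R$, both $\mu_t^NG$ and $\nu_t^NG$ tend to $\mu_tG$ in probability.
\end{lemma}

\begin{proof}
Let $\Delta_t^N(k)=\sup_A\{\mu_t^{\otimes k}(A)-\PP((z_t^1,\dots,z_t^k)\in A)\}$ be the total variation distance between the two laws. We show by induction on $t$ that $\Delta_t^N(k)\to0$ for every $k$. At $t=0$ it is zero.

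Carry out (a) and (b) $k$ times by rejection sampling from a single sequence of proposals, each read once. A proposal $(x,\tau)$ is accepted with probability $g_t(x)/\|g_t\|$ in (a), and with probability $g_t(x)q(x,x')/(\|g_t\|\|q\|)$ in (b). These rules do not involve $\lambda$. If the proposals are i.i.d.\ with law $\lambda$, the procedure stops almost surely and its output has law $\Phi_t(\lambda)^{\otimes k}$. Compare two inputs.
\begin{itemize}
\item The proposals are i.i.d.\ with law $\mu_t$. The output has law $\mu_{t+1}^{\otimes k}$. The number $R$ of proposals read is finite, and its law does not depend on $N$.
\item The proposals are $z_t^{U_1},z_t^{U_2},\dots$, with fresh independent indices $U_j$ uniform on $\{1,\dots,N\}$. Given generation $t$ they are i.i.d.\ with law $\mu_t^N$, so the output has the law of $(z_{t+1}^1,\dots,z_{t+1}^k)$.
\end{itemize}
The indices $U_1,\dots,U_n$ are distinct except with probability at most $n^2/N$. By exchangeability, the laws of the first $n$ proposals in the two cases are therefore within $\Delta_t^N(n)+n^2/N$ in total variation. The probability of stopping within $n$ proposals with output in $A$ is the same $[0,1]$-valued function of these proposals in both cases. In the first case its mean is at least $\mu_{t+1}^{\otimes k}(A)-\PP(R>n)$. Hence
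\[
\Delta_{t+1}^N(k)\le\PP(R>n)+\Delta_t^N(n)+n^2/N.
\]
Letting $N\to\infty$ and then $n\to\infty$ completes the induction.

We may assume $\mu_tG=0$. Then $\E[(\mu_t^NG)^2]\le\|G\|^2/N+|\E[G(z_t^1)G(z_t^2)]|\to0$, by the case $k=2$. Being a conditional expectation of $\mu_t^NG$, the variable $\nu_t^NG$ also tends to zero in $L^2$.
\end{proof}

Call $F$ \emph{affine} if $F(x,\tau)=a(x)\tau+b(x)$ with $a$ and $b$ bounded. The measures $\mu_t$, $\mu_t^N$ and $\nu_t^N$ live on $\{|\tau|\le\sum_{s<t}\|\tilde h_s\|\}$, so we may treat affine functions as bounded. They are preserved by the operator
\[
\cL_tF(x,\tau)=\int F\bigl(x',\tau+\tilde h_t(x,x')\bigr)\,\bL_t(x,\dd x').
\]

\begin{lemma}\label{lem:moments}
For affine $F$ and $\lambda\in\{\mu_t,\mu_t^N\}$,
\begin{equation}\label{eq:step}
\Phi_t(\lambda)F=\lambda\cL_tF/\lambda g_t.
\end{equation}
Under $\mu_t$, the position $x$ has law $\pi_t$, and given $x$ the statistic $\tau$ has mean $T_t(x)$ and variance $v_t(x)$, where
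\begin{equation}\label{eq:v}
v_0=0,\qquad v_{t+1}=\K^{-1}\bB_t(v_t+d_t^2).
\end{equation}
\end{lemma}

\begin{proof}
By Bayes' formula, each triple $(x_j,\tau_j,x')$ in (b) has the same law as $(x,\tau,x')$ in (a), namely $\lambda(\dd x,\dd\tau)\bL_t(x,\dd x')/\lambda g_t$. As $F$ is affine, $F(x',\tau')$ is the average of the values $F(x',\tau_j+\tilde h_t(x_j,x'))$. This proves \eqref{eq:step}.

The rest follows by induction, taking $\lambda=\mu_t$. Step (a) gives $x'\sim\pi_{t+1}$. The weight in (b) does not involve $\tau$. So, given $x'$, we have $x_j\sim\bB_t(x',\cdot)$, and the law of $\tau_j$ given $x_j$ is the same as under $\mu_t$. Thus, given $x'$, the statistic $\tau'$ is an average of $\K$ i.i.d.\ variables with mean $T_{t+1}(x')$ and variance $\bB_t(v_t+d_t^2)(x')$.
\end{proof}

In particular $\mu_tg_t=1$ and $\mu_{t+1}F=\mu_t\cL_tF$ for affine $F$. Moreover, the affine functions $\bar f$, $\tau-\pi_tT_t$ and
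\[
F^\star(x,\tau)=(\tau-\pi_tT_t)\bar f(x)-\eta_tf
\]
have mean zero under $\mu_t$. Since subtracting constants does not change a covariance,
\begin{equation}\label{eq:dec}
\eta_t^Nf-\eta_tf=\mu_t^NF^\star-\mu_t^N(\tau-\pi_tT_t)\cdot\mu_t^N\bar f.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:hoeffding} and Corollary~\ref{cor:as}}

Call a sequence $W_N$ \emph{concentrated} if there are $c,\tilde c>0$ with $\PP(|W_N|\ge\varepsilon)\le c\,e^{-\tilde cN\varepsilon^2}$ for all $N$ and $\varepsilon>0$. This property is preserved by sums and by multiplication with uniformly bounded factors. If $|F|\le M$, Hoeffding's inequality for conditionally i.i.d.\ variables gives $\PP(|(\mu_t^N-\nu_t^N)F|\ge\varepsilon)\le2e^{-N\varepsilon^2/(2M^2)}$. For affine $F$, identity \eqref{eq:step} gives
\[
\mu_{t+1}^NF=(\mu_{t+1}^N-\nu_{t+1}^N)F+\mu_t^N\cL_tF+(\nu_{t+1}^NF)\,\mu_t^N(1-g_t).
\]
By induction on $t$, the sequence $\mu_t^NF$ is concentrated for every affine $F$ with $\mu_tF=0$. The theorem follows from \eqref{eq:dec}, and the corollary from the Borel--Cantelli lemma. \qed

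\subsection{Proof of Theorem~\ref{thm:clt} for bounded scores}\label{sec:clt}

\emph{Asymptotic normality.} Let $F_t$ be any affine function with $\mu_tF_t=0$, and put $F_s=\cL_sF_{s+1}$ for $s<t$, so that $\mu_sF_s=0$. Let $V_s=\sum_{\ell=0}^s\mu_\ell(F_\ell^2)$ and $V_{-1}=0$. We show by induction on $s\le t$ that
\begin{equation}\label{eq:clt}
\sqrt N\,\mu_s^NF_s\Rightarrow\mathcal N(0,V_s).
\end{equation}

First, $\sqrt N\,\nu_s^NF_s\Rightarrow\mathcal N(0,V_{s-1})$. Indeed, for $s=0$ this variable is zero. For $s\ge1$ it equals $\sqrt N\,\mu_{s-1}^NF_{s-1}/\mu_{s-1}^Ng_{s-1}$ by \eqref{eq:step}, and the denominator tends to one by Lemma~\ref{lem:lln}.

Next, fix $u\in\mathbb R$. The pairs $z_s^i$ are conditionally i.i.d., so
\[
\E\exp(\ii u\sqrt N\,\mu_s^NF_s)=\E\bigl[(1+w_N/N)^N\bigr],\qquad
w_N=N\,\nu_s^N\bigl(e^{\ii uF_s/\sqrt N}-1\bigr).
\]
Taylor's formula gives
\begin{equation}\label{eq:taylor}
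w_N=\ii u\sqrt N\,\nu_s^NF_s-\frac{u^2}2\nu_s^N(F_s^2)+r_N,\qquad
|r_N|\le\nu_s^N\min\bigl\{|uF_s|^2,\ |uF_s|^3/\sqrt N\bigr\}.
\end{equation}
As $F_s$ is bounded, $r_N\to0$, and $\nu_s^N(F_s^2)\to\mu_s(F_s^2)$ in probability by Lemma~\ref{lem:lln}. Hence $w_N\Rightarrow w=\ii u\sqrt{V_{s-1}}\,Z-u^2\mu_s(F_s^2)/2$, with $Z$ standard normal. Now $(1+\zeta/N)^N\to e^\zeta$ uniformly on compact subsets of $\mathbb C$, and $|1+w_N/N|\le1$. Therefore
\[
\E\bigl[(1+w_N/N)^N\bigr]\to\E e^w=e^{-u^2V_s/2},
\]
which proves \eqref{eq:clt}.

Taking $F_t=\bar f$ shows that $\sqrt N\,\mu_t^N\bar f$ is tight, while $\mu_t^N(\tau-\pi_tT_t)\to0$ in probability by Lemma~\ref{lem:lln}. The product in \eqref{eq:dec} is thus $o_{\PP}(N^{-1/2})$. Taking $F_t=F^\star$, as we do from now on, we obtain
\[
\sqrt N(\eta_t^Nf-\eta_tf)\Rightarrow\mathcal N\Bigl(0,\ \sum_{s=0}^t\mu_s(F_s^2)\Bigr).
\]

\emph{The variance.} By the definition of $\cL_s,\dots,\cL_{t-1}$,
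\[
F_s(x_s,\tau)=\int F^\star\Bigl(x_t,\ \tau+\sum_{r=s}^{t-1}\tilde h_r(x_r,x_{r+1})\Bigr)\prod_{r=s}^{t-1}\bL_r(x_r,\dd x_{r+1}).
\]
Its slope in $\tau$ is $a_s$. Its value at $\tau=T_s(x_s)$ is $m_s(x_s)$, because $T_s$ is the mean of $h_s$ under the backward kernels. So, by Lemma~\ref{lem:moments},
\begin{equation}\label{eq:split}
F_s=m_s+a_s\cdot(\tau-T_s),\qquad \mu_s(F_s^2)=\pi_s(m_s^2)+\pi_s(a_s^2v_s).
\end{equation}
The terms $\pi_s(m_s^2)$ add up to $\tilde\sigma_t^2(f)$. For the others, $v_0=0$ and \eqref{eq:v} unrolls to
\begin{equation}\label{eq:unroll}
v_{s+1}=\sum_{\ell=0}^s\K^{\ell-(s+1)}\,\bB_s\cdots\bB_\ell(d_\ell^2).
\end{equation}
By \eqref{eq:dual}, it follows that $\pi_{s+1}(a_{s+1}^2v_{s+1})=\sum_{\ell=0}^s\K^{\ell-(s+1)}\varsigma_{s,\ell,t}(f)$. Summing over $s$ gives \eqref{eq:var}. \qed

\subsection{Proof of Theorem~\ref{thm:clt} for unbounded scores}\label{sec:unbounded}

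The proof of Lemma~\ref{lem:lln} used no bound on the scores. We extend that lemma to unbounded $G$ by comparison with the case $\K=1$, for which we write $\mu_t^\circ$ and $v_t^\circ$ in place of $\mu_t$ and $v_t$.

Let $\Psi:\X\times\mathbb R\to[0,\infty]$ be convex in $\tau$. Then so is $\cL_t\Psi$. Jensen's inequality in the proof of \eqref{eq:step} gives $\Phi_t(\lambda)\Psi\le\lambda\cL_t\Psi/\lambda g_t$ for every $\lambda$, with equality if $\K=1$. Iterating, with $\Gamma_t^N=\prod_{s<t}\mu_s^Ng_s>0$, we get
\begin{equation}\label{eq:convex}
\mu_t\Psi\le\mu_t^\circ\Psi,\qquad
\E[\Gamma_t^N\mu_t^N\Psi]=\E[\Gamma_t^N\nu_t^N\Psi]\le\mu_t^\circ\Psi.
\end{equation}
Consequently, \emph{Lemma~\ref{lem:lln} holds whenever $|G|\le\Psi$ for such a $\Psi$ with $\mu_t^\circ\Psi<\infty$.} Indeed, truncating $G$ at $\pm M$ changes it by at most $\Psi_M=(\Psi-M)_+$, which is again convex in $\tau$. By \eqref{eq:convex}, $\mu_t\Psi_M\le\mu_t^\circ\Psi_M$ and
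\[
\PP(\mu_t^N\Psi_M>\varepsilon)\le\PP(\Gamma_t^N<1/2)+2\mu_t^\circ\Psi_M/\varepsilon,
\]
and likewise for $\nu_t^N$. Here $\Gamma_t^N\to1$ in probability as $N\to\infty$, and $\mu_t^\circ\Psi_M\to0$ as $M\to\infty$. The claim follows.

Now let affine functions at time $s$ have $a$ bounded and $b\in L^1(\pi_s)$. Since $\cL_s(a\tau+b)=(\bL_sa)\tau+\bL_s(a\tilde h_s+b)$, each $F_s$ is affine in this sense. It is defined off a $\pi_s$-null set, which the particles avoid almost surely by \eqref{eq:convex} applied to its indicator. Also, $\mu_s|\tau|\le\mu_s^\circ|\tau|<\infty$, because $\mu_{s+1}^\circ|\tau|\le\|g_s\|\,\mu_s^\circ|\tau|+\pi_s\bL_s|\tilde h_s|$. Hence Lemma~\ref{lem:moments}, \eqref{eq:split} and \eqref{eq:unroll} hold with the same proofs, with variances in $[0,\infty]$ and $0\cdot\infty=0$.

By \eqref{eq:unroll}, $v_s^\circ\le\K^sv_s$. Since $F_s$ does not depend on $\K$, formula \eqref{eq:split} yields
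\[
\mu_s^\circ(F_s^2)\le\K^s\mu_s(F_s^2)\le\K^s\sigma_t^2(f)<\infty.
\]
We may thus use the extended lemma with $\Psi=|\tau|$ and with $\Psi=F_s^2$.

Section~\ref{sec:clt} used boundedness for three limits in probability: $\mu_t^N\tau\to\mu_t\tau$, $\nu_s^N(F_s^2)\to\mu_s(F_s^2)$ and $r_N\to0$. The first two are now immediate. For the third, \eqref{eq:taylor} gives
\[
|r_N|\le|u|^3M^3/\sqrt N+u^2\nu_s^N(F_s^21_{\{|F_s|>M\}})\longrightarrow u^2\mu_s(F_s^21_{\{|F_s|>M\}})
\]
in probability, and the limit tends to zero as $M\to\infty$. The rest of the proof is unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:stab}}

Assume $\|f\|\le1$. After normalisation $g_s\le\bar\delta/\underline\delta$, and $\pi_{s+1}$ has a density $p_{s+1}$ with values in $[\rho^{-1},\rho]$. Put $\beta_s(x,x')=g_s(x)q(x,x')/p_{s+1}(x')$ and $\kappa=\rho^2\bar\delta/\underline\delta$. Then $\rho^{-2}g_s(x)\le\beta_s(x,x')\le\kappa$, and
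\[
\bB_s(x',\dd x)=\beta_s(x,x')\,\pi_s(\dd x),\qquad
\bL_s(x,\dd x')=\beta_s(x,x')\,\pi_{s+1}(\dd x').
\]
The measures $\bB_s(x',\cdot)$ thus share a component of mass $\rho^{-2}$, so $\osc\bB_s\psi\le\varrho\osc\psi$ for functions $\psi$ on $\X$. This has two consequences.

First, $\osc T_{s+1}\le\varrho\osc T_s+H$. Hence $\osc T_s\le\rho^2H$ and $|d_s|\le\Lambda:=(\rho^2+1)H$. By \eqref{eq:v} and induction,
\begin{equation}\label{eq:vbound}
v_s\le\Lambda^2/(\K-1).
\end{equation}

Second, for $s<r$, identity \eqref{eq:dual} gives $\bL_{s,r}\varphi(x)=\pi_r\{\varphi\,\bB_{r-1}\cdots\bB_{s+1}\beta_s(x,\cdot)\}$. The factor multiplying $\varphi$ has oscillation at most $\kappa\varrho^{r-s-1}$. With $C=\kappa/\varrho\ge1$, we conclude that
\begin{equation}\label{eq:forget}
\|\bL_{s,r}\varphi\|\le C\varrho^{r-s}\|\varphi\|\qquad\text{if $s\le r$ and $\pi_r\varphi=0$.}
\end{equation}
In particular $\|a_s\|\le2C\varrho^{t-s}$.

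It remains to bound $m_s$. Evaluate $F_s=\cL_sF_{s+1}$ at $\tau=T_s(x)$ and use \eqref{eq:split} to get
\[
m_s=\bL_sm_{s+1}+e_s,\qquad e_s=\bL_s(a_{s+1}d_s)\qquad(s<t).
\]
With $e_t=m_t=(T_t-\pi_tT_t)\bar f-\eta_tf$, this gives $m_s=\sum_{r=s}^t\bL_{s,r}e_r$. We have $\pi_te_t=0$ and $\|e_t\|\le4\Lambda$. For $r<t$, we have $\pi_re_r=\pi_{r+1}(a_{r+1}\bB_rd_r)=0$ and $\|e_r\|\le\kappa\Lambda\|a_{r+1}\|\le2C^2\Lambda\varrho^{t-r}$. So \eqref{eq:forget} yields
\[
\|m_s\|\le4C^3\Lambda\,(t-s+1)\varrho^{t-s}.
\]
Insert this bound, the bound on $a_s$ and \eqref{eq:vbound} into \eqref{eq:split}, and sum over $s$. The theorem follows with $c=16C^6\Lambda^2\sum_{n\ge0}(n+1)^2\varrho^{2n}$ and $\tilde c=4C^2\Lambda^2$. \qed

\end{document}
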